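# Fast approximate integer resource allocation without convexity and its extension to several resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study integer resource allocation with no convexity assumption. When $n$ agents have $N$ listed options in total, nonnegative objective values and one inequality constraint, this is the multiple-choice knapsack problem. We give a Monte Carlo $(1\pm\varepsilon)$-approximation that uses $\tilde O(N+\varepsilon^{-2})$ arithmetic operations, which removes the factor $n$ from the known bound $\tilde O(N+n\varepsilon^{-2})$. For nonnegative nondecreasing costs given by oracles, exactly $D$ units are allocated at cost within $1+\varepsilon$ of optimal in $\tilde O(n\varepsilon^{-1}\log (2D)+\varepsilon^{-2})$ operations. This is worst-case optimal up to logarithmic factors when $n\ge1/\varepsilon$.

For integer data, and up to factors polynomial in the bit length, recent $(\min,+)$-convolution algorithms yield two further bounds. The knapsack scheme can be run in time $\tilde O((N+1/\varepsilon)^{1.982})$. For any fixed number $d\ge2$ of resources whose totals may deviate by a fraction $\varepsilon$, a cost no greater than the optimum is reached in time $\tilde O(N+n\varepsilon^{-d}+\varepsilon^{-1.9602d})$.

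**Keywords:** Resource allocation; Nonconvex cost; Multiple-choice knapsack; Approximation scheme; Min-plus convolution

## 1. Introduction

The integer resource allocation problem (iRAP) asks for the cheapest division of $D$ indivisible units among $n$ agents. For convex costs, $O(n\log(2D))$ operations suffice [2]. Xu, Yan, Cai and Lin [1] treat this case by solving a continuous relaxation and then repairing its solution. They close by asking what can be done without convexity, and whether relaxation followed by repair applies to more general integer programs. These questions matter in practice, since start-up charges, prohibited operating zones and volume discounts all destroy convexity.

For arbitrary costs, Bellman's dynamic program [3] takes $O(nD^2)$ operations, and the problem is NP-hard when $D$ is written in binary. The counterpart of the convex algorithms is therefore a fast approximation scheme. With $N$ listed options and an inequality constraint, the problem is known as multiple-choice knapsack. Lawler [4] approximates it in time $O(N\log N+Nn/\varepsilon)$. Merging the agents pairwise takes $\tilde O(N+n\varepsilon^{-2})$; see [5] for maximization and [6, Theorem 13] for minimization. Exact algorithms for small weights appear in [9,10].

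In 0-1 knapsack, each agent has only two options. For this special case, a long sequence of improvements reached $\tilde O(n+\varepsilon^{-2})$ in the work of Mao [7] and of Chen, Lian, Mao and Zhang [8]. Both schemes use additive combinatorics, and both treat large and small items separately. That separation is unavailable in the iRAP, because one agent has mutually exclusive options of all magnitudes.

Our first contribution is a randomized scheme with complexity $\tilde O(N+\varepsilon^{-2})$ for the general problem. Apart from reading the input, the number of agents enters only through logarithms. The scheme combines two ideas.

- We relax to the convex hull only within narrow cells. One repair step then loses $O(1)$ cell widths in total, regardless of the number of agents.
- We pair the agents at random and merge each pair. Two options are added with an error proportional to the *product* of their magnitudes. Under a random pairing these errors have a small expected sum, while the work for one pair is inversely proportional to the number of pairs.

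Merging local convex hulls is due to Mao [7], and the repair is the Shapley–Folkman argument [12]. Random partitions were used for related problems in [13,14]. The new ingredient is the product error rule, which handles all magnitudes together, along with a merge whose output grows only additively.

Our second contribution replaces the hulls by a finite set of prices, so that merging becomes $(\min,+)$-convolution. That operation is now known to be truly subquadratic (see [11]). We obtain a scheme that is truly subquadratic in $N+1/\varepsilon$, as well as an extension to any fixed number of resources with slightly relaxed totals. No improvement is claimed for the 0-1 special case.

Section 2 formulates the problem. Section 3 presents the single-resource algorithm and its complexity, and Section 4 develops the price based extension. Section 5 gives comparisons and hard examples, and Section 6 concludes. The longer proofs are in the Appendix.

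*Notation:* $\|\cdot\|$ is the maximum norm, $|S|$ is the cardinality of $S$, and $S+T=\{s+t:s\in S,\ t\in T\}$. Powers of two may have negative exponents. Throughout, $0<\varepsilon\le1$ and $d$ is fixed. In Section 3 we count arithmetic operations and comparisons, and $\tilde O$ hides powers of $\log(2N/\varepsilon)$. In Section 4 it also hides a polynomial in the bit length of the input numbers.

## 2. Preliminaries and problem formulation

### 2.1. Menus and local relaxations

An *option* $a$ consists of a *load* $w(a)\in\mathbb R_{\ge0}^d$ and a *cost* $c(a)\in\mathbb R$. A *menu* is a finite set of options. Options are added componentwise, and every computed sum keeps pointers to its two summands.

A probability distribution on options *represents $a$ with error $e$* if its mean cost is at most $c(a)$ and its mean load is within distance $e$ of $w(a)$.

For $d=1$, let $S\oplus T$ be the set of vertices of the lower convex hull of $S+T$, with load on the horizontal axis. We use two standard facts.

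- **(H1)** $|S\oplus T|\le|S|+|T|$. For menus sorted by load, $S\oplus T$ is computed in $O(|S|+|T|)$ operations by merging the edge slopes of their hulls.
- **(H2)** Every option of $S+T$ is represented with error $0$ by a distribution on $S\oplus T$.

### 2.2. Resource allocation problem with arbitrary costs

The iRAP is

$$\text{minimize }\sum_{i=1}^nF_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^nx_i=D,\qquad x_i\in X_i,\tag{1}$$

where $X_i\subseteq\{0,\dots,D\}$. In [1], each $X_i$ is an interval and each $F_i$ is strictly convex. The multiple-choice knapsack problem is

$$\text{minimize or maximize }\sum_{i=1}^nF_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^ng_i(x_i)\le D,\qquad x_i\in X_i,\tag{2}$$

where the $X_i$ are arbitrary finite sets, and the values $F_i(x)\ge0$ and $g_i(x)\in\mathbb R$ are listed. Both problems are assumed feasible.

We solve both through one task. Each agent has a nonempty menu, and $N$ is the total number of options. An *allocation* $y$ selects one option per agent. Its load $w(y)$ and cost $c(y)$ are the corresponding sums.

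**Definition 1.** A random list of allocations is an *$\varepsilon$-table* if, for each fixed allocation $y$ with $\|w(y)\|\le1$, the list contains with probability at least $1/2$ an allocation $y'$ such that

$$c(y')\le c(y),\qquad\|w(y')-w(y)\|\le\varepsilon .$$

Listed allocations are stored through their totals and pointers. The union of $k$ independent tables has failure probability at most $2^{-k}$.

## 3. Single-resource algorithm

### 3.1. Random pairing and local relaxation based algorithm

We describe the outer loop for every $d$, since it is reused in Section 4. By adding menus $\{(0,0)\}$, we may assume $n=2^\ell\ge2$. Put $R=4(2d+1)^2\ell$, and let $\delta$ be the largest power of two not exceeding $\varepsilon/(25R)$. When $m$ menus remain, define

$$\langle a\rangle=\|w(a)\|+\frac1m,\qquad\theta(a,b)=m\langle a\rangle\langle b\rangle .$$

A distribution is *local* if the loads in its support lie in a cube of side $2\delta$.

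**Definition 2.** A menu $M\subseteq A+B$ is a *valid merge* of $A$ and $B$ if the following holds. Whenever $a\in A$ and $b\in B$ satisfy $\|w(a)\|,\|w(b)\|\le2$ and $\theta(a,b)\le R$, some local distribution on $M$ represents $a+b$ with error $24\delta\,\theta(a,b)$.

**Algorithm 1** (Random pairing). For $m=n,n/2,\dots,2$, perform the following round. At the end, return the remaining menu.

1. Draw a fresh, uniformly random perfect matching of the $m$ menus.
2. Replace each matched pair $A,B$ by a merge $M\subseteq A+B$.

The next lemma is the repair step. Its loss does not depend on the number of menus.

**Lemma 1.** *Given a local distribution on each of several menus, one can select an option from each menu so that the total cost is at most the sum of the mean costs, and the total load is within $2d\delta$ of the sum of the mean loads.*

**Theorem 1.** *Suppose that, with probability at least $3/4$, all merges in Algorithm 1 are valid. Then it returns an $\varepsilon$-table.*

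Lemma 1 and Theorem 1 are proved in the Appendix.

We now construct a valid merge for $d=1$. The *cells* of a menu $A$ are

$$A_j=\{a\in A:j\delta\le w(a)<(j+1)\delta\},\qquad j\ge0.$$

For each *scale* $p\in\{\delta,2\delta,4\delta,\dots,2\}$, let $A[p]=\{a\in A:p\le w(a)<2p\}$.

**Algorithm 2** (Hull based merge). Sort $A$ and $B$ by load, discard loads above $2$, and return the union of the following outputs.

*Step 1: two small options.* Output $A_0\oplus B_0$.

*Step 2: one small option.* For each scale $p$, put $t=\min\{1,\delta mp\}$ and proceed as follows.

1. Divide $B_0$ into groups in order of load. A group starts at the first unassigned option $b$ and contains all unassigned options of load below $w(b)+t\langle b\rangle$.
2. Let $B_0^p$ consist of a cheapest option from each group.
3. Output $A_j\oplus B_0^p$ for every nonempty cell $A_j\subseteq A[p]$.

Repeat this step with $A$ and $B$ exchanged.

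*Step 3: two large options.* For all scales $p,q$ with $mpq\le R$, put $\eta=\delta\min\{1,mpq\}$ and proceed as follows.

1. Obtain $A'$ from $A[p]$, and $B'$ from $B[q]$, by keeping a cheapest option in each load interval $[r\eta,(r+1)\eta)$, $r\in\mathbb Z$.
2. Output $A'_j\oplus B'_k$ for every pair of nonempty cells.

### 3.2. Computational complexity analysis

Write $K=1/(m\delta^2)$. A round has $m/2$ merges, so spending $\tilde O(K)$ on each costs $\tilde O(\varepsilon^{-2})$ in total.

**Lemma 2.** *Algorithm 2 returns a valid merge $M$ in $\tilde O(|A|+|B|+K)$ operations. If $A$ and $B$ together have $\nu$ nonempty cells, then*

$$|M|\le|A|+|B|+\tilde O(\nu+K).\tag{3}$$

*Step 3 contributes only $\tilde O(K)$ options.*

The proof is in the Appendix. The coefficient of $|A|+|B|$ in (3) is exactly one, which prevents the menus from growing geometrically over the rounds.

**Theorem 2.** *For $d=1$, Algorithms 1 and 2 compute an $\varepsilon$-table in $\tilde O(N+\varepsilon^{-2})$ operations.*

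**Proof.** Correctness follows from Theorem 1 and Lemma 2.

To count nonempty cells, we attach a set of *anchors* to each menu. Initially these are its loads. A merged menu inherits the anchors of both parts and also receives all loads produced in Step 3. By Lemma 2, the total number of anchors is always $\tilde O(N+\varepsilon^{-2})$.

Steps 1 and 2 add less than $\delta$ to an existing load. Hence, after $k$ rounds, each load of a menu lies in $[u,u+k\delta]$ for one of its anchors $u$. Each anchor thus accounts for at most $\ell+1$ cells, and every round has $\tilde O(N+\varepsilon^{-2})$ nonempty cells.

By (3), one round increases the total menu size by $\tilde O(N+\varepsilon^{-2})$. There are $\ell$ rounds, so the total size stays $\tilde O(N+\varepsilon^{-2})$. Summing the operation counts of Lemma 2 completes the proof. □

### 3.3. Approximation schemes

To satisfy the resource constraint exactly, we let the objective play the role of the load.

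**Theorem 3.** *There are randomized algorithms that always return a feasible solution and achieve the following with probability at least $1/2$.*

*(i) Problem (2) is approximated within a factor $1+\varepsilon$ (minimization) or $1-\varepsilon$ (maximization) in $\tilde O(N+\varepsilon^{-2})$ operations.*

*(ii) Suppose each $X_i$ is an integer interval and each $F_i$ is nonnegative, nondecreasing and given by an evaluation oracle. Then problem (1) is approximated within a factor $1+\varepsilon$ in $\tilde O(n\varepsilon^{-1}\log(2D)+\varepsilon^{-2})$ operations and evaluations.*

**Proof.** (i) For minimization, let $\gamma$ be the least threshold such that the options with $F_i(x)\le\gamma$ admit a feasible solution. For maximization, let $\gamma$ be the largest value $F_i(x)$ occurring in a feasible solution. Feasibility is tested by giving every unfixed agent its allowed option of least $g_i$. Thus $\gamma$ and one feasible solution attaining it are found in $\tilde O(N)$ operations. In both cases $\gamma\le\mathrm{OPT}\le n\gamma$, so we are done if $\gamma=0$.

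Otherwise, for each $P=2^j\gamma$ with $0\le j\le\lceil\log_2n\rceil$, compute an $(\varepsilon/2)$-table with loads $F_i(x)/P$ and costs $g_i(x)$. Return the best feasible solution seen. One value of $P$ lies in $[\mathrm{OPT},2\,\mathrm{OPT}]$. With probability at least $1/2$, its table contains an allocation with $\sum_i g_i(x_i)\le D$ whose objective is within $\varepsilon P/2\le\varepsilon\,\mathrm{OPT}$ of $\mathrm{OPT}$.

(ii) Shift the intervals to start at $0$. The case $D=0$ is trivial. Let $\gamma$ be the minimum of $\max_iF_i(x_i)$ over feasible $x$. It is the larger of $\max_iF_i(0)$ and the $D$-th smallest of the values $F_i(x)$ with $x\ge1$. Selection in sorted columns [2] finds it in $O(n\log(2D))$ steps. Again $\gamma\le\mathrm{OPT}\le n\gamma$.

Consider the thresholds $(\varepsilon\gamma/n)(1+\varepsilon)^r$, $r\ge0$, up to the first one that is at least $n\gamma$. If $\gamma=0$, use only the threshold $0$. For each agent and threshold, use bisection to list the largest $x$ whose cost does not exceed the threshold, if there is one. This lists $\tilde O(n/\varepsilon)$ options.

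For an optimal $x^*$, each agent has a listed $x_i\ge x_i^*$ with $F_i(x_i)\le(1+\varepsilon)F_i(x_i^*)+\varepsilon\gamma/n$. The listed instance with constraint $\sum_ix_i\ge D$ therefore has optimum at most $(1+2\varepsilon)\mathrm{OPT}$. Apply (i) to it and remove any surplus units, which cannot increase the cost. Running the procedure with $\varepsilon/5$ in place of $\varepsilon$ gives the claim. □

**Remark 1.** Some condition such as monotonicity is needed in (ii). For arbitrary nonnegative costs, deciding whether (1) has a solution of cost zero contains the subset sum problem.

**Remark 2.** For arbitrary listed costs in (1), apply Theorem 2 with loads $x/D$. With probability at least $1/2$, this gives a cost of at most $\mathrm{OPT}$ with $|\sum_ix_i-D|\le\varepsilon D$. The choice $\varepsilon=1/(2D)$ makes the solution exact.

## 4. Price based algorithm

In this section the costs are integers, and the $k$-th load coordinates are integers divided by a common positive integer $D_k$. The $(\min,+)$-convolution of sequences $f$ and $g$ has entries $\min_{j+k=r}(f_j+g_k)$.

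**Assumption 1.** The constant $\rho\in[1,2]$ has the following property. For two sequences of total length $s$ with entries in $\mathbb Z\cup\{+\infty\}$, the convolution and a minimizing pair for each finite entry can be computed, with probability at least $2/3$, in time $s^\rho$ times a polynomial in $\log s$ and the entry length.

Direct evaluation gives $\rho=2$. A randomized algorithm of Zhou, built on a 3SUM algorithm of Wang, gives $\rho=1.9602$. We use this result as stated in [11, Section 1.1].

We repeat each call $\tilde O(1)$ times and keep the best returned pair for each entry. All calls are then correct with probability at least $3/4$, as Theorem 1 requires. The representation claims below are conditional on this event.

### 4.1. Price and local relaxation based merge

The next lemma shows that few prices suffice to describe a local convex hull. Geometric grids of weights serve a similar purpose for convex Pareto curves in [15].

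**Lemma 3.** *Let $h>0$, $0<\tau\le1$ and $C\ge1$. There is an explicit set $\Lambda$ of $O(\tau^{-1}\log(2C/\tau))$ prices with the following property. Let $S$ be a menu whose loads lie in a cube of side $h$ and whose costs are integers differing by at most $C$. Suppose $S'\subseteq S$ contains a minimizer of $c+\lambda\cdot w$ over $S$ for every $\lambda\in\Lambda^d$. Then every option of $S$ is represented with error $2\tau h$ by a distribution on $S'$.*

We take $C$ to bound all differences between sums of input costs, so that $|\Lambda|=\tilde O(1/\tau)$.

**Algorithm 3** (Price based sum). The input consists of menus $S,T$ with loads in $[0,p)^d$ and $[0,q)^d$, and of parameters $h,\eta$. Here $q\le p$ and $\eta\le h\le p$, and all four numbers are powers of two.

1. Round each load $w$ down to a point $\tilde w$ of the grid $\eta\mathbb Z^d$, and keep a cheapest option at each grid point. Divide the load space into cubes of side $h$, indexed by $j\in\mathbb Z^d$.
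2. Take $\Lambda$ from Lemma 3 for side $2h$ and accuracy $\tau=\eta/h$.
3. For each $\lambda\in\Lambda^d$, let $f_\lambda[j]$ be the minimum of $c+\lambda\cdot\tilde w$ over the options of $S$ in cube $j$, or $+\infty$ if there are none. Define $g_\lambda$ from $T$ in the same way.
4. Compute the $(\min,+)$-convolution of $f_\lambda$ and $g_\lambda$. For each finite entry, output the sum of a minimizing pair of options, with its true load.

**Lemma 4.** *Under Assumption 1, Algorithm 3 outputs $\tilde O((p/\eta)^d)$ options in time*

$$\tilde O\!\left(|S|+|T|+(p/\eta)^d\max\{1,q/h\}^{d(\rho-1)}\right).$$

*Every option of $S+T$ is represented with error $6\eta$ by a distribution on the output whose loads lie in a cube of side $2h$.*

Lemmas 3 and 4 are proved in the Appendix.

### 4.2. Computational complexity analysis

**Theorem 4.** *Suppose Assumption 1 holds. For integer data and any fixed $d\ge1$, an $\varepsilon$-table is computed in time*

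$$\tilde O\!\left(N+n\varepsilon^{-d}+n^{\sigma}\varepsilon^{-\rho d}\right),\qquad\sigma=\max\{0,\,1-d(\rho-1)\}.$$

**Proof.** Use Algorithm 1 with the following merge. For all $p,q\in\{2/m,4/m,\dots,4\}$ with $mpq\le4R$, apply Algorithm 3 to

$$\{a\in A:\langle a\rangle<p\}\quad\text{and}\quad\{b\in B:\langle b\rangle<q\},$$

and take the union of the outputs. In each call, name the two sides so that $q\le p$, and set $h=\min\{\delta,p\}$ and $\eta=\min\{h,\delta mpq\}$.

Given $a,b$ as in Definition 2, choose $p,q$ with $p/2\le\langle a\rangle<p$ and $q/2\le\langle b\rangle<q$. Then $mpq\le4\theta(a,b)\le4R$. Lemma 4 gives a local distribution with error $6\eta\le24\delta\theta(a,b)$, so the merge is valid.

We have $p/\eta=\max\{p/h,\,1/(\delta mq)\}\le4/\delta$. Every merged menu therefore has size $\tilde O(\delta^{-d})$. Apart from reading its input, a call with $q\le h$ takes time $\tilde O(\delta^{-d})$.

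If $q>h$, then $h=\delta$ and $p/\eta\le4R/(\delta mq)$. Up to hidden factors, the call takes time

$$(\delta mq)^{-d}(q/\delta)^{d(\rho-1)}=\delta^{-\rho d}m^{-d}q^{-d(2-\rho)}\le\delta^{-\rho d}m^{-d(\rho-1)},$$

where we used $q\ge1/m$. Summing over the $m/2$ pairs of each round, and then over the rounds, proves the bound. □

Suppose the resource totals $D_1,\dots,D_d$ are imposed as equalities or upper bounds. With probability at least $1/2$, the table contains an allocation of cost at most $\mathrm{OPT}$ that violates the $k$-th constraint by at most $\varepsilon D_k$. For $d\ge2$ and $\rho\ge3/2$ we have $\sigma=0$, so the last term is the cost of a single convolution of length $\varepsilon^{-d}$.

For $d=1$, Theorem 4 improves on Theorem 2 when there are few agents. The next result also covers many agents with short menus.

**Theorem 5.** *Suppose Assumption 1 holds. For integer data and $d=1$, an $\varepsilon$-table is computed in time*

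$$\tilde O\!\left(N+N^{\alpha}\varepsilon^{-2(1-\alpha)}\right),\qquad\alpha=\frac{2-\rho}{12-5\rho}.$$

*The same bound holds for approximating problem (2) in the sense of Theorem 3(i). For $\rho=1.9602$ it is $\tilde O((N+1/\varepsilon)^{1.982})$.*

The proof is in the Appendix.

## 5. Comparison and examples

### 5.1. Computational complexity comparison

Table 1 collects the bounds for problem (2). The last two rows require integer data and use $\rho=1.9602$. The schemes in the first two rows are deterministic, and Lawler's remains preferable when $Nn$ is much smaller than $1/\varepsilon$. We have not optimized the logarithmic factors.

**Table 1.** Approximation schemes for multiple-choice knapsack.

| Method | Complexity |
|---|---|
| Lawler [4] | $\tilde O(Nn/\varepsilon)$ |
| Pairwise merging [5,6] | $\tilde O(N+n\varepsilon^{-2})$ |
| Theorem 3 | $\tilde O(N+\varepsilon^{-2})$ |
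| Theorem 4 | $\tilde O(N+n/\varepsilon+n^{0.0398}\varepsilon^{-1.9602})$ |
| Theorem 5 | $\tilde O((N+1/\varepsilon)^{1.982})$ |

### 5.2. A hidden discount example

This example shows that Theorem 3(ii) is worst-case optimal up to logarithmic factors when $n\ge1/\varepsilon$.

Let $n\ge2$, $D=\lfloor1/\varepsilon\rfloor\ge4$ and $X_i=\{0,\dots,D\}$. Start from $F_i(x)=x$, and lower one uniformly random value $F_j(u)$, with $1\le u\le D$, to $u-1$. The costs remain nonnegative and nondecreasing. A feasible solution costs $D-1$ if $x_j=u$, and $D$ otherwise. Since $(1+\varepsilon)(D-1)<D$, a successful algorithm must set $x_j=u$.

Fix the coins of an algorithm that makes at most $Q$ evaluations. It can succeed only if $(j,u)$ is among the at most $Q+n$ pairs that it queries or outputs on the unmodified instance. Success probability $1/2$ therefore requires $Q\ge nD/2-n=\Omega(n/\varepsilon)$.

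### 5.3. A two-agent example

For computing tables, the exponent $\rho d$ in Theorem 4 cannot be lowered without a faster convolution algorithm.

Take two sequences of length $k^d$ and write each index as its vector $u$ of base-$k$ digits. Give each of two agents one sequence, with loads $u/(2k)$ and the finite entries as costs. For $\varepsilon=1/(4k)$, two total loads within distance $\varepsilon$ are equal. Thus $O(\log(2k))$ independent tables contain, with probability at least $2/3$, a cheapest pair for every sum of digit vectors. Grouping these sums by the integer they encode gives the convolution.

## 6. Conclusions

Relaxation followed by repair remains effective for nonconvex resource allocation if the relaxation is local and the agents are merged in random pairs. It gives an $\tilde O(N+\varepsilon^{-2})$ approximation scheme, a subquadratic variant for integer data, and an extension to several resources with slightly relaxed totals.

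We leave three questions open: whether the pairing can be derandomized, whether $\tilde O(N+\varepsilon^{-\rho})$ is attainable for one resource, and whether the term $n\varepsilon^{-d}$ can be removed for short menus when $d\ge2$.

## Appendix

**Proof of Lemma 1.** Suppose there are $r$ menus. Consider all families of distributions on the given supports that have the given total mean load, and minimize the total mean cost. This is a feasible, bounded linear program with $r+d$ equations. A basic optimal solution has at most $r+d$ positive variables, so at most $d$ menus use more than one option.

In each such menu, select the cheapest option used. This does not increase the cost. By locality, each selection moves the load by at most $2\delta$. □

**Proof of Theorem 1.** Fix an allocation $y_0$ with $\|w(y_0)\|\le1$. For the analysis only, we construct numbers $Z_k\ge0$ and selections $y_k$ of one option from each menu after round $k$. While the construction continues, we maintain $Z_1+\dots+Z_k\le R$ and

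$$c(y_k)\le c(y_0),\qquad\|w(y_k)-w(y_0)\|\le24\delta(Z_1+\dots+Z_k)+2d\delta k.\tag{4}$$

The last expression is at most $25R\delta\le\varepsilon$.

Suppose $y_{k-1}$ has been constructed and consists of $m$ options. By (4), $\|w(y_{k-1})\|\le2$. Loads are nonnegative, so each of its options satisfies $\|w(a)\|\le2$, and $\sum_a\langle a\rangle\le2d+1$.

Let $Z_k$ be the sum of $\theta(a,b)$ over the pairs of these options matched in round $k$. Conditional on the earlier rounds, each pair is matched with probability $1/(m-1)$. Hence

$$\mathbb E[Z_k\mid\text{earlier rounds}]\le\frac{m}{m-1}\cdot\frac{(2d+1)^2}{2}\le(2d+1)^2 .$$

If $Z_1+\dots+Z_k>R$, or if a merge in this round is invalid, stop and set all later $Z_j$ to zero. Otherwise every matched pair has $\theta(a,b)\le R$. Definition 2 then supplies local distributions with total error at most $24\delta Z_k$, and Lemma 1 turns them into a selection $y_k$ satisfying (4).

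We have $\mathbb E\sum_kZ_k\le R/4$. By Markov's inequality, the sum exceeds $R$ with probability at most $1/4$. An invalid merge also occurs with probability at most $1/4$. With probability at least $1/2$ the construction therefore reaches $y_\ell$, which is the required member of the final menu. □

**Proof of Lemma 2.** *Validity.* Each use of $\oplus$ adds two sets whose loads lie in intervals of length $\delta$. The distributions supplied by (H2) are therefore local. Let $a,b$ be as in Definition 2.

*Case 1: both loads are below $\delta$.* Step 1 represents $a+b$ with error $0$.

*Case 2: exactly one load is below $\delta$.* Say $a\in A[p]$ and $b\in B_0$. The option $b'$ retained from the group of $b$ satisfies $c(b')\le c(b)$ and

$$|w(b')-w(b)|\le t\langle b\rangle\le\delta mp\langle b\rangle\le\delta\theta(a,b).$$

Apply (H2) to $a+b'$.

*Case 3: $a\in A[p]$ and $b\in B[q]$.* Since $mpq\le\theta(a,b)\le R$, Step 3 treats these scales. Replacing $a$ and $b$ by the retained options does not increase the cost, and it moves the load by at most $2\eta\le2\delta\theta(a,b)$. Apply (H2) again.

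*Size and time.* We charge $|S|+|T|$ to each computation of $S\oplus T$. By (H1), this bounds its output size and, up to a constant, its work. Step 1 is charged $|A_0|+|B_0|$.

In Step 2, each cell $A_j$ or $B_j$ with $j\ge1$ appears once. Together with Step 1, these cells account for at most $|A|+|B|$. It remains to count the sets $B_0^p$ and their symmetric counterparts.

From one group to the next, the value of $\langle b\rangle$ at the first option grows by a factor of at least $1+t$. These values lie in $[1/m,\delta+1/m)$, so $|B_0^p|=\tilde O(1/t)$. Scales with $t=1$ thus contribute $\tilde O(\nu)$. A scale with $t<1$ has at most $p/\delta$ cells and contributes

$$\tilde O\!\left(\frac p\delta\cdot\frac1{\delta mp}\right)=\tilde O(K).$$

In Step 3, $A'$ has at most $p/\eta$ options in at most $p/\delta$ cells, and likewise for $B'$ with $q$. One pair of scales is charged at most

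$$\frac{2pq}{\eta\delta}=2K\max\{1,mpq\}\le2RK.\tag{5}$$

There are $\tilde O(1)$ pairs of scales, and $R=\tilde O(1)$. Sorting and forming the reduced menus take $\tilde O(|A|+|B|)$ operations. □

**Proof of Lemma 3.** By rescaling loads and prices, assume $h=1$. Let $\Lambda$ contain $0$ and all numbers with $\lceil\log_2(1/\tau)\rceil+2$ significant binary digits whose absolute value lies in $[\tau/(16d),C/\tau]$. This set has the stated size.

Suppose $1/4\le\|v\|_1\le C/\tau$. Replace the coordinates of $v$ that are below $\tau/(8d)$ in absolute value by zero, and round the others toward zero. This gives $v'\in\Lambda^d$ with

$$\|v-v'\|_1\le\tfrac\tau2\|v\|_1+\tfrac\tau8\le\tau\|v\|_1.\tag{6}$$

Fix $a\in S$. For $a'\in S'$, write $\Delta c=c(a')-c(a)$ and $\Delta w=w(a')-w(a)$, so that $\|\Delta w\|\le1$. We claim that, for every $\mu\ge0$ and $\lambda\in\mathbb R^d$, some $a'\in S'$ satisfies

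$$\mu\,\Delta c+\lambda\cdot\Delta w\le2\tau\|\lambda\|_1.\tag{7}$$

For $\lambda=0$, use the minimizer at price $0$. Otherwise normalize $\|\lambda\|_1=1$.

*Case 1: $\tau/C\le\mu\le4$.* Apply (6) to $v=\lambda/\mu$. The minimizer at price $v'$ satisfies $\Delta c+v'\cdot\Delta w\le0$. Hence $\mu\Delta c+\lambda\cdot\Delta w\le\tau$.

*Case 2: $\mu>4$.* Use the option found for $\mu=4$. It satisfies $4\Delta c\le\tau+1\le2$, so $\Delta c\le0$ by integrality. Increasing $\mu$ therefore preserves the inequality.

*Case 3: $\mu<\tau/C$.* Use the option found for $\mu=\tau/C$. Since $|\Delta c|\le C$, the left side of (7) changes by at most $\tau$.

This proves the claim. Now suppose that the convex hull of the points $(\Delta w,\Delta c)$ misses the closed convex set $\{(u,e):\|u\|\le2\tau,\ e\le0\}$. The hull is compact, so strict separation gives $\lambda$ and $\mu\ge0$ that violate (7) for every $a'\in S'$. The two sets must therefore meet, and a common point gives the required distribution. □

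**Proof of Lemma 4.** Fix $r\in\mathbb Z^d$, and consider all sums of a retained option in cube $j$ and a retained option in cube $k$, where $j+k=r$. Their rounded loads and their true loads all lie in $hr+[0,2h)^d$. For every price vector, the algorithm outputs a minimizer over this set.

By Lemma 3, each such sum is represented with error $4\eta$ in terms of rounded loads. The same holds for sums involving discarded options, since each discarded option has a retained one with the same rounded load and no greater cost. In every coordinate, the true load of a sum exceeds its rounded load by an amount in $[0,2\eta)$. The error in true loads is thus at most $6\eta$.

There are $O((p/h)^d)$ indices $r$ and $\tilde O((h/\eta)^d)$ price vectors. This gives the output size.

Within one cube, the minima for all price vectors are found by eliminating one coordinate at a time, as in the linear-time Legendre transform [16]. A one-dimensional elimination builds a lower hull and scans the sorted prices in $O(h/\eta+|\Lambda|)$ operations. One cube therefore takes $O((h/\eta+|\Lambda|)^d)$ operations, and all cubes take $\tilde O((p/\eta)^d)$. Prices and rounded loads are dyadic, so a common scaling makes the array entries integers of $\tilde O(1)$ bits.

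Put $\beta=\max\{1,q/h\}$. The array $g_\lambda$ has side $\beta$. Divide $f_\lambda$ into $(p/(h\beta))^d$ blocks of that side. Encoding indices in base $2\beta$ turns each block convolution into a one-dimensional convolution of length $O(\beta^d)$, without carries. Each price vector thus takes time $\tilde O((p/h)^d\beta^{d(\rho-1)})$. Multiplying by the number of price vectors completes the proof. □

**Proof of Theorem 5.** If $N\varepsilon^2\ge1$, use Theorem 2. Otherwise we modify Algorithm 2, using a power of two $z\ge1$ that is chosen at the end. Put $s=(2-\rho)/(5-2\rho)\le1/3$.

*Simplifying a hull.* We need a form of the classical square-root bound for approximating convex curves (cf. [17]). Let a menu $S$ have its loads in an interval of length $h$, and let $\eta\le h$. Then $\tilde O(\sqrt{h/\eta})$ of its options suffice to represent all of $S$ with error $2\eta$, and they can be found in time $\tilde O(|S|+\sqrt{h/\eta})$.

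To see this, first replace $S$ by its lower hull vertices, which incurs no error. Put $\tau=1/\lceil\sqrt{h/\eta}\rceil$ and cut the interval into pieces of length $\tau h$. Keep the first and last vertex of each piece. Also keep one global minimizer for each price given by Lemma 3 for side $\tau h$ and accuracy $\tau$. The function $c+\lambda w$ is convex along the hull, so the retained options include a minimizer within every nonempty piece. Lemma 3 gives error $2\tau^2h\le2\eta$.

*The modified merge.* For a scale $p$, write $t=\delta mp$, now without truncation at $1$. Call $p$ *low* if $t\le1/z$, and *high* otherwise. In Step 3, name the two sides so that $q\le p$, and put $\beta=q/\delta$. Then $mpq=t\beta$. We change the algorithm only when $p$ is low.

(a) In Step 2, split $B_0$ into the sets $\{b:u\le\langle b\rangle<2u\}$ for $u=1/m,2/m,\dots$. Simplify each set with $h=u$ and $\eta=tu$, and let $B_0^p$ be the union. The error is at most $2t\langle b\rangle\le2\delta\theta(a,b)$. The extra charge is $\tilde O((p/\delta)t^{-1/2})=\tilde O(K\sqrt t)$.

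(b) In Step 3 with $\beta<z^{1/(5-2\rho)}$, we have $t\beta\le1$ and $\eta=\delta t\beta$. Obtain $A'$ and $B'$ by simplifying every cell of $A[p]$ and $B[q]$ with $h=\delta$ and this $\eta$. The error is at most $4\eta$. The charge is $\tilde O((pq/\delta^2)(t\beta)^{-1/2})=\tilde O(K\sqrt{t\beta})$.

(c) In Step 3 with $\beta\ge z^{1/(5-2\rho)}$, apply Algorithm 3 to $A[p]$ and $B[q]$, with load bounds $2p$ and $2q$, with $h=\delta$, and with the $\eta$ of Step 3. The error is at most $6\eta$. By (5), $p/\eta\le RK/\beta$, so the charge is $\tilde O(K\beta^{\rho-2})$.

In (a) and (b), we draw the replacement options independently and then apply (H2). The resulting distribution is supported on a single set $S\oplus T$ and is therefore local. In (b) and (c), $\eta\le\delta\theta(a,b)$. Hence the merge remains valid. Each of the three charges is $\tilde O(Kz^{-s})$.

*High scales.* Let $p$ be high. Step 2 has an extra charge of $\tilde O(z)$ per nonempty cell of scale $p$. In Step 3 we have $\beta\le R/t<Rz$, and the charge per such cell is at most

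$$2\beta\delta/\eta=2\max\{\beta,1/t\}\le2Rz.$$

It remains to count these cells. Put $H_m=2/(\delta mz)$. A load in $[\delta,2]$ has a high scale exactly when it is at least $H_m$. We claim that after $k$ rounds, with $m$ menus left, each load is either below $H_m$ or lies in $[u,u+2kRz\delta]$, where $u$ is $0$ or an original load of an agent merged into that menu.

The claim is clear for $k=0$. Consider a sum formed in the next round. If both summands are below $\max\{\delta,H_m\}$, the sum is below $\max\{2\delta,H_{m/2}\}$, and the claim holds. Otherwise the larger summand has a high scale, so it lies in one of the stated intervals. The other summand is below $2Rz\delta$, because it is below $\delta$ or has $\beta<Rz$. This proves the claim.

Each round therefore has $\tilde O(Nz)$ nonempty cells of high scale. As in Theorem 2, the total menu size grows additively, and the total time is

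$$\tilde O(Nz^2+\varepsilon^{-2}z^{-s}).$$

Choose $z$ within a factor of two of $(N\varepsilon^2)^{-1/(2+s)}$. Since $s/(2+s)=\alpha$, this gives the stated bound. The reduction in Theorem 3(i) transfers it to problem (2). Finally, $N^\alpha\varepsilon^{-2(1-\alpha)}\le(N+1/\varepsilon)^{2-\alpha}$, and $\alpha>0.018$ for $\rho=1.9602$. □
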